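# The Worst-Case Speed of Shor's r-Algorithm on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Key words:** Shor's r-algorithm, space dilation, iteration complexity, lower bounds, superlinear convergence.

**AMS Subject Classification:** 90C30, 65K05, 90C60

**Abstract**

We determine the order of the worst-case complexity of Shor's r-algorithm, with exact line search and dilation coefficient $\alpha>1$, on strictly convex quadratics in $n\ge3$ variables. For a large condition number $\kappa$, the number of steps needed to reduce the error by a factor $\epsilon\le1/2$ is
$$\frac{(n-1)\log\kappa}{2\log\alpha}+\frac{n\log(1/\epsilon)}{1+2\log\alpha},$$
up to a factor of 12 and an additive constant depending on $n$ and $\alpha$. For fixed $\epsilon$, the coefficient of $\log\kappa$ is exact. On quadratics in two variables, convergence is instead Q-superlinear, and we find its exact rate. Our upper bound on the asymptotic rate extends to convex $C^2$ functions with a nondegenerate minimizer.

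## 1 Introduction

The r-algorithm [Sho85, Section 3.6] is a variable metric method that dilates space along the difference of consecutive gradients. It has one parameter, $\gamma\in(0,1)$, or equivalently the dilation coefficient $\alpha=1/(1-\gamma)$. Burke, Lewis and Overton [BLO08, Thm 2.6] proved that, with exact line search and $\gamma=1/2$, it converges linearly on strictly convex quadratics in two variables. They conjectured a linear rate independent of conditioning in every dimension. For a related method with rank-two metric corrections, Krutikov and Samoilenko [KS18] proved linear convergence on strongly convex functions, at a rate governed by the conditioning that remains after a linear change of variables. Guo and Lewis [GL18] explored the Shor update without a line search.

An upper bound does not settle how fast the method is. Since $\gamma=1$ gives a conjugate gradient method, convergence could conceivably be superlinear, or linear with a rate independent of $n$. We know of no earlier lower bound excluding either possibility.

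This paper gives upper and lower bounds of matching order for quadratics with exact line search. When $n=2$, convergence is superlinear for every $\gamma$ (Theorem 2.4). When $n\ge3$, the asymptotic reduction factor per step, in the worst case over quadratics and starting points, lies between
$$\exp\Big(-\frac{11+12\log\alpha}{n}\Big)\quad\text{and}\quad\exp\Big(-\frac{1+2\log\alpha}{n}\Big).$$
Ill-conditioning causes a worst-case delay of $(n-1)\log\kappa/(2\log\alpha)+O(1)$ steps, for fixed $n$ and $\gamma$. Both statements are part of our main result, Theorem 3.4. Along the way we bound the rate on convex $C^2$ functions with a nondegenerate minimizer, for exact and for Armijo–Wolfe line searches (Theorem 2.3).

## 2 The r-algorithm and upper bounds

Fix $\gamma\in(0,1)$ and write
$$\beta=1-\gamma,\qquad\alpha=1/\beta,\qquad\ell=\log\alpha.$$
We often drop the counter $k$ and mark quantities at step $k+1$ by $+$. Let $g=\nabla f(x)$ and $y=g_+-g$. Starting from $B_0=I$, the algorithm sets $x_+=x-tBB^Tg$ and $B_+=B(I-\gamma vv^T)$, where $v=B^Ty/\|B^Ty\|$. In terms of $G=(BB^T)^{-1}$ and $s=x_+-x$, this reads
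$$Gs=-tg,\qquad G_+=G+(\alpha^2-1)\frac{yy^T}{y^TG^{-1}y}.$$
In particular,
$$G\preceq G_+\preceq\alpha^2G,\qquad\det G_+=\alpha^2\det G.\tag{1}$$
A run that reaches the minimizer stays there. Except in Theorem 2.3, we assume the following.

**Exact line search:** $t$ minimizes $f$ along the search direction.

**Convex quadratic:** $f(x)=\frac12x^TAx$, with $A$ symmetric positive definite.

The iteration keeps its form under the substitutions $x\to A^{1/2}x$ and $G\to A^{-1/2}GA^{-1/2}$. We may therefore take $f=\frac12\|x\|^2$ and $G_0=A^{-1}$. The condition number $\kappa(G_k)$ then equals that of the matrix $A_k=B_k^TAB_k$ studied in [BLO08].

**Normalized iteration** *Given a positive-definite $G$ and $x\ne0$, choose $t>0$ so that $s^Tx_+=0$, where*
$$s=-tG^{-1}x,\qquad x_+=x+s,\qquad\sigma=s^TG^{-1}s,\qquad G_+=G+(\alpha^2-1)\frac{ss^T}{\sigma}.$$

This iteration commutes with orthogonal changes of basis and with positive scalings of $G$ and of $x$. Put
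$$F=\|x\|^2,\quad a=x^TG^{-1}x,\quad b=x_+^TG^{-1}x_+,\quad w=\|s\|^2/\sigma,\quad\mu=t+(\alpha^2-1)w.$$

**Proposition 2.1** *We have $t\le\mu\le\alpha^2t$ and*
$$F-F_+=\|s\|^2=ta,\quad\sigma=a+b,\quad w=\frac{ta}{\sigma}\le t,\quad a_+=b-(1-\beta^2)\frac{b^2}{\sigma}\le\sigma,\tag{2}$$
$$G_+s=\mu s-tx_+,\qquad G_+x_+=Gx-tx,\qquad x^TGx\ge t(F+F_+),\tag{3}$$
$$\operatorname{tr}G_+=\operatorname{tr}G+\mu-t,\qquad\operatorname{tr}G_+^2=\operatorname{tr}G^2+\mu^2-t^2.\tag{4}$$
*If $x_0\neq0$ is not an eigenvector of $G_0$, then no $x_k$ is zero.*

**Proof** The condition $s^Tx_+=0$ gives $\|s\|^2=-s^Tx=ta$ and $x^TG^{-1}x_+=0$. Together with
$$G_+^{-1}=G^{-1}-(1-\beta^2)G^{-1}ss^TG^{-1}/\sigma,$$
these yield (2), and hence the bounds on $\mu$. The identities in (3) and (4) follow from $Gs=-tx=ts-tx_+$. The inequality in (3) holds because $x_+^TGx_+=x^TGx-t(F+F_+)$.

Finally, $x_+=0$ only if $x$ is an eigenvector of $G$. If $x_+\ne0$, then $s^TG_+x_+=-tF_+\ne0$ while $s^Tx_+=0$, so $x_+$ is not an eigenvector of $G_+$. □

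Comparing the growth of a trace with that of a determinant is a classical device [Pow76, Sho85]. We apply it to $\operatorname{tr}G^2$, coupled with the decreasing quantity $\|Gx\|$.

**Theorem 2.2** *For every $n$, $\gamma$, $x_0$ and $k$,*
$$f(x_k)\le\Big(1+\frac{\alpha^4}{2}\Big)\Big(\kappa(A)^{2(n-1)}\beta^{4k}\Big)^{\frac1{n(1-\beta^4)}}f(x_0).$$

**Proof** Let
$$S=\operatorname{tr}G^2,\qquad\omega=t^2/S,\qquad V=\|Gx\|^2+2\beta^4FS.$$
Since $t=s^TGs/\|s\|^2$, we have $\omega\le1$. From (3), (4) and $\|Gx\|^2\le FS$,
$$\|G_+x_+\|^2\le\|Gx\|^2-t^2F-2t^2F_+\le(1-\omega)\|Gx\|^2-2t^2F_+,$$
$$S_+\le(1-\omega)S+\alpha^4t^2=\big(1+(\alpha^4-1)\omega\big)S.$$
Adding $2\beta^4F_+$ times the second line to the first gives $V_+\le(1-\omega)V$. As $(1-\omega)e^\omega\le1$, the quantity
$$\Psi=V\,S^{1/(\alpha^4-1)}$$
is nonincreasing. Since $2\beta^4FS\le V\le(1+2\beta^4)FS$, we deduce
$$F_k\le(1+\alpha^4/2)\,(S_0/S_k)^{1/(1-\beta^4)}F_0.$$
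By (1) and the arithmetic-geometric mean inequality,
$$S_k\ge n\alpha^{4k/n}(\det G_0)^{2/n}\ge\alpha^{4k/n}\kappa(A)^{-2(n-1)/n}S_0.\qquad\square$$

This proof tolerates small relative errors in the gradient, however large $\kappa(G_k)$ may be. That allows us to go beyond quadratics.

**Theorem 2.3** *Let $f:\mathbf R^n\to\mathbf R$ be convex and $C^2$, with a minimizer at which the Hessian is positive definite. For any starting point, let $\rho=\limsup_k(f(x_k)-\min f)^{1/k}$.*

*(a) With exact line search, $\rho\le\beta^{4/(n(1-\beta^4))}$.*

*(b) Let $0<c_1<c_2<1$. If every step satisfies the Armijo–Wolfe conditions $f(x_+)\le f(x)+c_1g^Ts$ and $g_+^Ts\ge c_2g^Ts$, with $t>0$, then*
$$\rho\le\exp\Big(-\frac{2c_1(1-c_2)^2\,\ell}{n(\alpha^2-1)}\Big).$$

**Proof** We may assume that the run is infinite and, changing variables and $G_0$, that $\min f=f(0)=0$ and $\nabla^2f(0)=I$. The minimizer is unique, so the level sets are compact. For exact line search, put $c_1=1$ and $c_2=0$ below.

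The function $f-g^T(\cdot)$ is minimized at $x$, and $f-g_+^T(\cdot)$ at $x_+$. Taking a gradient step with step size $1/L$ on each, from the other point, gives the standard inequalities
$$\|y\|^2\le2L(f_+-f-g^Ts),\qquad\|y\|^2\le2L(f-f_++g_+^Ts).$$
These hold whenever $L$ bounds the Hessian along those gradient steps. By compactness, one $L$ serves for the whole run. If $x_k\to0$, any $L>1$ serves for all large $k$. For either line search we obtain $\|y\|^2\le2L(f-f_+)/c_1$. Moreover,
$$y^TG^{-1}y\ge\frac{(y^Ts)^2}{s^TGs}\ge(1-c_2)^2g^TG^{-1}g\ge\frac{(1-c_2)^2\|g\|^2}{\operatorname{tr}G}.\tag{5}$$
Hence
$$\log\frac{\operatorname{tr}G_+}{\operatorname{tr}G}\le K\,\frac{2L(f-f_+)}{\|g\|^2},\qquad K=\frac{\alpha^2-1}{c_1(1-c_2)^2}.$$
By (1), the left side summed over $k$ steps is at least $2k\ell/n-O(1)$. Thus $\liminf\|g_k\|=0$, and monotonicity of $f(x_k)$ gives $x_k\to0$. Now $\|g\|^2=(2+o(1))f$, so the left side is at most $(K+o(1))\log(f/f_+)$. Summing proves (b).

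For (a), define $F,S,\omega,V,\Psi$ as before. As $k\to\infty$ we have $F_+\le(1+o(1))F$ and
$$g=x+o(\|x\|),\qquad y=s+o(\|s\|),\qquad s^Tx_+=s^T(x_+-g_+)=o(\|s\|\|x\|).$$
Also $s^TGs=ty^Ts=(1+o(1))t\|s\|^2$, so $\omega\le1+o(1)$. By the first inequality in (5),
$$G_+=G+c\,ss^T/\|s\|^2+o(\sqrt S)\quad\text{for some }c\in[0,(\alpha^2-1)t].$$
It follows that
$$S_+\le S+(\alpha^4-1)t^2+o(S),\qquad G_+x_+=Gx-tx+o(\sqrt{FS}).$$
Furthermore,
$$0\le x_+^TGx_+=x^TGx-tg^T(x+x_+)=x^TGx-t(F+F_+)+o(tF).$$
The estimate of $V_+$ in Theorem 2.2 therefore holds with error $o(FS)=o(V)$. Hence $\Psi_+\le(1+o(1))\Psi$, so $\Psi_k\le e^{o(k)}$, and we conclude as before. □

In the plane, the theorem of [BLO08] holds for every $\gamma$, and convergence is much faster than linear.

**Theorem 2.4** *Let $n=2$, and suppose $x_0\ne0$ is not an eigenvector of $A$. Then $\kappa(A_{k+2})<\kappa(A_k)$ for all $k$, and for some $C\in(0,\infty)$ depending on the run,*
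$$f(x_{k+1})/f(x_k)=(C+o(1))\,\beta^{4k}.$$

**Proof** Put $\rho=F_+/F$, $q=\rho/(1-\rho)$, $\zeta=b/a>0$ and
$$\nu=t/\mu=(1+\zeta)/(\alpha^2+\zeta).$$
In the orthonormal basis $(-s/\|s\|,\,x_+/\|x_+\|)$ we have, for some $d$,
$$G=\begin{bmatrix}t&t\sqrt q\\t\sqrt q&d\end{bmatrix},\qquad G_+=\begin{bmatrix}\mu&t\sqrt q\\t\sqrt q&d\end{bmatrix}.$$
The inequality in (3) gives $t_+\le d$. Since $\mu<\alpha^2t$, two steps increase the trace by less than $(\alpha^2-1)(t+d)$. Thus $\operatorname{tr}G/\sqrt{\det G}=\kappa^{1/2}+\kappa^{-1/2}$ strictly decreases over two steps, proving the first claim.

The next step is parallel to $(-t\sqrt q,\mu)$, so $q_+=\nu^2q<q$. Since $x^TG^{-1}x_+=0$,
$$ab=\frac{\det[x,x_+]^2}{\det G}=\frac{F_+^2}{q\det G}.$$
Therefore $a_+b_+/(ab)=\beta^2\rho_+^2/\nu^2$. By (2), $a_+=\beta^2b/\nu$, and so
$$\zeta\zeta_+=\alpha^2\rho_+^2.$$
Now $\nu$ increases with $\zeta$, and its values at $\zeta$ and $\alpha^2/\zeta$ have product $\beta^2$. Hence $\nu\nu_+<\beta^2$, and $q_k\to0$.

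Next, $\zeta_{k+2}/\zeta_k=(\rho_{k+2}/\rho_{k+1})^2<1$, so $\zeta_k$ is bounded and $\sup\nu_k<1$. The same ratio equals $\nu_{k+1}^4(1+o(1))$, so $\zeta_k\to0$ geometrically. Finally, $q_{k+1}/q_k=\beta^4(1+O(\zeta_k))$, so $\beta^{-4k}q_k$ has a finite positive limit. □

## 3 Slow runs and lower bounds

Superlinear convergence can fail already in three variables, where one step may reproduce the initial data up to scaling and an orthogonal change of basis.

**Proposition 3.1** *Let $\tau=\alpha^{2/3}$. There exist $r\in[\beta^2/6,1/2]$, a 3-by-3 positive-definite $G^*$ with simple eigenvalues, a unit vector $x^*$ and an orthogonal $Q$ such that the normalized iteration maps $(G^*,x^*)$ to $(\tau QG^*Q^T,\,rQx^*)$. Along this run, $F_k=r^{2k}$.*

**Proof** For $\nu\in[\tau^{-3},\tau^{-2}]$, define
$$r=\frac{(\tau-1)\nu}{\tau(1-\nu^2)}.$$
This increases from $\tau^2/(1+\tau+\dots+\tau^5)\ge\beta^2/6$ to $\tau/(1+\tau+\tau^2+\tau^3)<1/2$. We can choose $\nu$ so that
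$$\tau^3\nu-1=\tau^2r^2\nu(1-\nu).\tag{6}$$
Indeed, the left side vanishes at the left endpoint, while at the right endpoint $\tau-1>r^2(1-\tau^{-2})$. Set
$$\bar r=\sqrt{1-r^2},\qquad\bar\nu=\sqrt{1-\nu^2},\qquad z=r/\bar r,\qquad h=\frac{\bar\nu^2}{\nu(\tau-\nu^2)}.$$
Let $\hat G$ be the matrix of the positive-definite form
$$\nu^{-1}(y_1+\nu zy_2)^2+\tau\bar r^{-2}y_2^2+h(y_3+\bar\nu zy_2)^2.\tag{7}$$
Obtain $G^*$ from $\hat G$ by replacing its $(1,1)$ entry by 1, and let $x^*=(\bar r,r,0)^T$.

The Schur complements of the common trailing 2-by-2 block in $\hat G$ and $G^*$ are
$$\frac{\tau}{\nu(\tau+\nu r^2)}\quad\text{and}\quad\frac{\tau-(1-\nu)r^2}{\tau+\nu r^2}.$$
By (6), their ratio is $\tau^3=\alpha^2$. Thus $G^*$ is positive definite and $\det\hat G=\alpha^2\det G^*$. Being tridiagonal with nonzero off-diagonal entries, $G^*$ has simple eigenvalues.

Since $x^*=\bar rG^*e_1$, the step is $s=-\bar re_1$, and $x_+=re_2$. The update changes only the $(1,1)$ entry, so (1) forces $G_+=\hat G$. Let $Q$ have the orthonormal columns
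$$(-\nu r,\ \bar r,\ -\bar\nu r)^T,\qquad(\nu\bar r,\ r,\ \bar\nu\bar r)^T,\qquad(\bar\nu,\ 0,\ -\nu)^T.$$
Then $Q^Tx_+=rx^*$. On these columns, the three linear forms in (7) take the values $(0,\bar r,0)$, $(\nu/\bar r,r,\bar\nu/\bar r)$ and $(\bar\nu,0,-\nu)$. Using $1-h\nu=\tau hr$, we find that the entries $(1,1)$, $(1,2)$, $(1,3)$, $(2,3)$, $(3,3)$ of $Q^T\hat GQ$ are
$$\tau,\qquad\tau z,\qquad0,\qquad\bar\nu(1-h\nu)/\bar r=\tau h\bar\nu z,\qquad\bar\nu^2/\nu+h\nu^2=\tau h.$$
These agree with $\tau G^*$. So does the $(2,2)$ entry, because the determinants agree and its cofactor $\tau^2h$ is nonzero. □

To slow this run by a factor of $n/3$, we add $n-3$ nearly invisible directions. While the three-dimensional run proceeds, their eigenvalues fall far behind. We arrange for them to become visible one at a time. The algorithm then spends many steps raising each eigenvalue, and meanwhile $F$ hardly changes.

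Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $G$, with orthonormal eigenvectors $u_j$, and define
$$X_j=\frac{(u_j^Tx)^2}{\lambda_j},\qquad R_j=\frac{(u_j^Ts)^2}{\lambda_j\sigma}=\frac{t^2X_j}{\lambda_j^2\sigma}.$$
From the definitions and (2),
$$\sum X_j=a,\qquad\sum R_j=1,\qquad\sum R_j\lambda_j=w,\qquad\sum\sqrt{X_jR_j}=a/\sqrt\sigma.\tag{8}$$
For a given index $i<n$, write $Y=a-X_i$. If $Y\le KX_i$, then $R_j/R_i=(X_j/X_i)(\lambda_i/\lambda_j)^2$ gives
$$\sum_{j>i}R_j\le K\frac{\lambda_i^2}{\lambda_{i+1}^2},\qquad\sum_{j>i}R_j\lambda_j\le K\frac{\lambda_i^2}{\lambda_{i+1}}.\tag{9}$$

Call $i$ *isolated* if $\lambda_{i+1}\ge2\alpha^2\lambda_i$ and, when $i>1$, also $\lambda_i\ge2\alpha^2\lambda_{i-1}$. Unless stated otherwise, constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ now depend only on $n$ and $\gamma$.

**Lemma 3.2** *Let $i<n$ be isolated.*

*(a) We have $R_i\asymp(\lambda_i^+-\lambda_i)/\lambda_i$ and $X_i^+\asymp\sigma R_i(\mu-\lambda_i^+)^2/t^2$.*

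*(b) Suppose $1/K\le X_i/Y\le K$, and put $\eta=\lambda_i/\lambda_{i+1}+(\sum_{j<i}R_j)^{1/2}$. For sufficiently small $\eta$,*
$$\lambda_i^+=\alpha^2\lambda_i(1+O(\eta)),\qquad X_i^+=\frac{\beta^2Y^2}{X_i}(1+O(\eta)),\qquad Y^+=Y(1+O(\eta)).$$
*In (b), the constants and the threshold for $\eta$ also depend on $K$.*

**Proof** Put
$$\Pi(z)=\prod_{j\ne i}\frac{\lambda_j^+-z}{\lambda_j-z},\qquad P=\prod_{j\ne i}\frac{\lambda_j^+}{\lambda_j}=\frac{\alpha^2\lambda_i}{\lambda_i^+}\in[1,\alpha^2].$$
Let $z\in[\lambda_i,\lambda_i^+]$ and $\lambda\in[\lambda_j,\lambda_j^+]$, where $j\ne i$. Isolation and (1) give $|\lambda/(\lambda-z)|\le2$. Integrating with respect to $\log\lambda$ and summing over $j$ shows that $|\log\Pi(z)|\le2\log P$.

The secular equation for a rank-one update [Gol73] is
$$\frac{\det(G_+-zI)}{\det(G-zI)}=1+\frac{\alpha^2-1}{\sigma}\sum_j\frac{(u_j^Ts)^2}{\lambda_j-z}.$$
Taking residues here, and in the corresponding identity for the reverse update, gives
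$$(\alpha^2-1)R_i=\frac{\lambda_i^+-\lambda_i}{\lambda_i}\Pi(\lambda_i),\qquad(s^Tu_i^+)^2=\frac{\sigma\lambda_iR_i}{\Pi(\lambda_i)\Pi(\lambda_i^+)}.\tag{10}$$
By (3), $t\,x_+^Tu_i^+=(\mu-\lambda_i^+)s^Tu_i^+$. Therefore
$$X_i^+=\frac{(\mu-\lambda_i^+)^2}{t^2}\cdot\frac{\beta^2P\,\sigma R_i}{\Pi(\lambda_i)\Pi(\lambda_i^+)},\tag{11}$$
and (a) follows.

For (b), let $\approx$ denote equality up to a factor $1+O(\eta)$. By (9), $R_i=1-O(\eta^2)$. In $\Pi(\lambda_i)$, each factor with $j<i$ is at most 1, and each factor with $j>i$ is at most $\lambda_j^+/((1-\eta)\lambda_j)$. Hence $\Pi(\lambda_i)\le P(1+O(\eta))$, and (10) yields
$$(\alpha^2-1)(1-O(\eta))\le\alpha^2-P.$$
Thus $P\approx1$. Consequently $\lambda_i^+\approx\alpha^2\lambda_i$, and both values of $\Pi$ in (11) are $\approx1$.

From (8), (9) and the Cauchy–Schwarz inequality, $w\approx\lambda_i$ and $\sigma\approx a^2/X_i$. It follows that
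$$t=w\sigma/a\approx\lambda_ia/X_i,\qquad(\mu-\lambda_i^+)/t\approx Y/a,\qquad b=\sigma-a\approx aY/X_i.$$
Now (11) gives $X_i^+\approx\beta^2Y^2/X_i$, and (2) gives $a_+\approx Y+\beta^2Y^2/X_i$. Subtracting gives $Y^+\approx Y$. □

Part (b) describes a two-step zigzag, reminiscent of steepest descent [Aka59], in which errors add without being amplified. To make each zigzag begin at the right time, we choose the starting point by Brouwer's theorem.

**Proposition 3.3** *Fix $n\ge3$ and $\gamma$, and let $r$ be as in Proposition 3.1. There exist $M>1$, $c>0$ and a positive-definite $\bar A$ such that, for every integer $L\ge1$:*

*(a) some quadratic with condition number $M^{n-1}\alpha^{2L}$ has a run with $f(x_{(n-1)L})>\frac12f(x_0)$;*

*(b) the quadratic with Hessian $\bar A$ has a run with $f(x_{nL})\ge c\,r^{6L}f(x_0)>0$.*

**Proof** When $n=3$, part (b) is Proposition 3.1, so in (b) we assume $n\ge4$. Scale $G^*$ to have least eigenvalue 1. We treat both parts together, starting from
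$$G_0=\operatorname{diag}(d_1,\dots,d_p)\oplus G',\qquad d_i=M^{i-p}d_p,\qquad x_0=(\xi_1,\dots,\xi_m,\,x'),$$
with the following data.

| | $p$ | $m$ | $d_p$ | $G'$ | $x'$ | $D$ | $\Lambda$ | $F_*$ |
|---|---|---|---|---|---|---|---|---|
| (a) | $n-1$ | $p-1$ | $\alpha^{-2L}/M$ | $1$ | $(\sqrt{d_p},1)$ | $0$ | $1$ | $1$ |
| (b) | $n-3$ | $p$ | $1/M$ | $G^*$ | $x^*$ | $3L$ | $\alpha^{2L}$ | $r^{6L}$ |

In both cases $\Lambda=M\alpha^{2L}d_p$. Define times $k_i=D+(p-i)L$ for $0\le i\le p$. We shall fix a small $\theta\in(0,1/2)$ and then a large $M$, both depending only on $n$ and $\gamma$. No implicit constant depends on $M$ or $L$.

*Step 1: the starting point.* The vector $x_0$ is never an eigenvector of $G_0$. By Proposition 2.1, every $G_k$ is therefore a continuous function of $\xi\in[0,1]^m$. So are the functions
$$\psi_i(\xi)=\max_{k\le k_i}\ \operatorname{dist}(d_i,\operatorname{spec}G_k)/d_i\qquad(i\le m).$$
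If $\xi_i=0$, the $i$th coordinate never participates in the iteration, and $\psi_i=0$.

Take a fixed point of the map sending $\xi$ to the projection of $(\xi_i+\theta-\psi_i(\xi))_{i\le m}$ onto the cube. No coordinate of a fixed point can vanish. Hence $\psi_i\le\theta$, with equality unless $\xi_i=1$. We study the run from this point.

*Step 2: the hidden directions.* Each $\lambda_j(k)$ is nondecreasing in $k$, so $\lambda_{i+1}(k)\ge Md_i$ for $i\le p$. For large $M$, induction on $i\le m$ identifies the eigenvalue near $d_i$ as $\lambda_i$:
$$d_i\le\lambda_i(k)\le(1+\theta)d_i\quad(k\le k_i),\qquad\psi_i=\lambda_i(k_i)/d_i-1.$$
Thus $i$ is isolated at these times. By Lemma 3.2(a) and (8), for small $\theta$ and $k<k_i$,
$$\sum_{j\le i}R_j(k)\le O(\theta)\le\tfrac12,\qquad t_k\ge w_k\ge\tfrac12\lambda_{i+1}(k)\ge\tfrac12Md_i.\tag{12}$$
In particular $\mu-\lambda_i^+\ge t/2$. Lemma 3.2(a) and $\sigma_k\ge a_{k+1}$ then give
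$$X_i(k+1)\gtrsim a_{k+1}R_i(k).\tag{13}$$
If $k+1<k_i$, the definition of $R_i$, with (2), (12) and (13), gives
$$R_i(k+1)\gtrsim\frac{t_{k+1}w_{k+1}}{d_i^2}R_i(k)\gtrsim M^2R_i(k).$$
For large $M$ we obtain $R_i(k+1)\ge MR_i(k)$, and therefore
$$R_i(k)\le M^{-(k_i-1-k)}R_i(k_i-1)\le M^{-(k_i-1-k)}\qquad(k<k_i).\tag{14}$$

At time 0, (12) says $\sum_{j\le m}R_j\le\sum_{j>m}R_j$. Since $R_j$ is proportional to $X_j/\lambda_j^2=(u_j^Tx)^2/\lambda_j^3$, it follows that
$$\|\xi\|^2\le2M^{-3},\qquad\sum_{j\le m}X_j(0)\le\sum_{j>m}X_j(0).\tag{15}$$
So every $\xi_i<1$, and $\psi_i=\theta$. By Lemma 3.2(a) and (14),
$$\theta\lesssim\sum_{k<k_i}R_i(k)\le2R_i(k_i-1).$$
Combining this with (13),
$$X_i(k_i)\gtrsim\theta\,a_{k_i}\qquad(i\le m).\tag{16}$$

*Step 3: the first $D$ steps.* We claim that
$$F_D\asymp F_*,\qquad\lambda_{p+1}(D)\asymp\lambda_n(D)\asymp\Lambda,\qquad a_D\lesssim F_*/\Lambda,\qquad X_p(D)\gtrsim a_D.\tag{17}$$
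In case (a), this is immediate from (15).

Consider case (b). A three-dimensional pair $(G,x)$ is determined, up to an orthogonal change of basis, by its *spectral data* $(\lambda_j,|u_j^Tx|)_{j\le3}$. The map $(G,x)\mapsto(G_+/\tau,x_+/r)$ induces a map on these data. By Proposition 3.1, it fixes the data of $(G^*,x^*)$. It is Lipschitz nearby, because the eigenvalues are simple. Let $E_k$ be the distance from this fixed point to
$$\big(\lambda_j(k)/\tau^k,\ |u_j(k)^Tx_k|/r^k\big)_{j>p},$$
and let $h_k=\sum_{j\le p}R_j(k)$. Note that $E_0=0$.

Suppose $k<D$ and that $E_k$ and $h_k$ are below a small constant. The lowest $p$ eigenvectors carry the fraction $h_k$ of $s^TG^{-1}s$. They therefore carry at most this fraction of $\|s\|^2$ and of $\|x\|^2=\|Gs\|^2/t^2$. Deleting these components from $x_k$ changes $s/\|s\|$ by $O(\sqrt{h_k})$ and $w$ by a factor $1+O(h_k)$. Hence it changes $G_{k+1}/\tau^k$ and $x_{k+1}/r^k$ by $O(\sqrt{h_k})$.

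After the deletion, the step is exactly a three-dimensional step, and it leaves the lowest $p$ eigenvalues, all at most $2/M$, untouched. The three top eigenvalues, divided by $\tau^k$, stay uniformly separated from each other and from the rest. Thus
$$E_{k+1}\le C_1\big(E_k+\sqrt{h_k}\big)$$
for some $C_1=C_1(n,\gamma)\ge1$.

By (12) and (14), $h_k=O(\theta)$ and $h_k\le nM^{-(D-1-k)}$. For small $\theta$ and large $M$, induction gives
$$E_k\le\sqrt n\sum_{j\ge1}(C_1/\sqrt M)^j=O(M^{-1/2})\quad(k<D),\qquad E_D=O(M^{-1/2}+\theta^{1/2}).$$
We now fix $\theta$ small enough for the preceding estimates and for $E_D$ to be small. As $\tau^D=\Lambda$, the first two parts of (17) follow, and $F_{D-1}\lesssim F_*$. The third follows from $a_D\le\sigma_{D-1}\le F_{D-1}/w_{D-1}$ and (12). The fourth is (16).

*Step 4: the remaining steps make almost no progress.* We prove by downward induction on $i=p,\dots,0$ that, at time $k_i$,
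$$F\ge(1-O(1/M))F_D,\qquad\operatorname{tr}G\lesssim\Lambda,\tag{18}$$
and, if $i\ge1$,
$$a\lesssim F_*/\Lambda,\qquad X_i\gtrsim a,\qquad\lambda_{i+1}\gtrsim M\alpha^{2L}d_i.\tag{19}$$
The constants may deteriorate at each of the $p$ stages, but they remain independent of $M$ and $L$. The case $i=p$ is (17).

Assume (18) and (19) for some $i\ge1$. At time $k_i$ we have $\lambda_i\le2d_i\le2\Lambda/M$, so
$$Y=a-X_i\ge(F-\lambda_iX_i)/\lambda_n\gtrsim F_*/\Lambda.$$
Hence $X_i\asymp Y\asymp F_*/\Lambda$ at this time. For $k_i\le k<k_{i-1}$, (1) gives $\lambda_i(k)\le2\alpha^{2(k-k_i)}d_i$, and therefore
$$\lambda_i(k)\le\frac{2\Lambda}{M}\beta^{2(k_{i-1}-k)},\qquad\frac{\lambda_i(k)}{\lambda_{i+1}(k)}\lesssim\frac1M\beta^{2(k_{i-1}-k)}.\tag{20}$$
If $i>1$, then also $\lambda_{i-1}(k)\le2d_i/M$ by Step 2. So $i$ is isolated throughout this interval.

By (14) and (20), the numbers $\eta_k$ of Lemma 3.2(b) satisfy
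$$\sum_{k_i\le k\le k_{i-1}-2}\eta_k=O(M^{-1/2}).$$
While $X_i/Y$ stays in a fixed range $[1/K,K]$, that lemma shows that each of
$$\log Y,\qquad\big|\log(X_i/(\beta Y))\big|,\qquad\log(\lambda_i/\alpha^{2k})$$
changes by $O(\eta_k)$ at each of these steps. Choose $K$, independently of $M$ and $L$, to allow the middle quantity to grow by 1 from its value at $k_i$. For large $M$, induction on $k$ gives
$$X_i\asymp Y\asymp F_*/\Lambda,\qquad\lambda_i\asymp\alpha^{2(k-k_i)}d_i\qquad(k_i\le k<k_{i-1}).\tag{21}$$

At all these times, including the last, (9) and (12) give $R_i\ge1/4$ and $w\lesssim\lambda_i$. By (8), $\sigma\le4a^2/X_i\lesssim F_*/\Lambda$. By (20), the sum of $w_k$ over the interval is $O(\Lambda/M)$. Each step adds $(\alpha^2-1)w$ to the trace and subtracts $\sigma w$ from $F$. This proves (18) at time $k_{i-1}$.

If $i>1$, the three parts of (19) at time $k_{i-1}$ follow respectively from $a_+\le\sigma$, from (16), and from (21) with $d_i=Md_{i-1}$. The induction is complete.

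For large $M$ we conclude that $F_{k_0}>F_D/2$. In case (a), $k_0=(n-1)L$, $D=0$ and $\kappa(G_0)=M^{n-1}\alpha^{2L}$. In case (b), $k_0=nL$, $F_D\asymp r^{6L}$ and $F_0\le2$, and the matrix $\bar A=G_0^{-1}$ does not depend on $L$. □

Let $N(\kappa,\epsilon)$ be the least $k$ such that $f(x_k)\le\epsilon f(x_0)$ for every starting point and every quadratic on $\mathbf R^n$ with $\kappa(A)\le\kappa$.

**Theorem 3.4** *Consider the r-algorithm with exact line search on strictly convex quadratics, with $n\ge3$, $\gamma\in(0,1)$ and $\ell=-\log(1-\gamma)$. There are constants $\kappa_0$ and $C$, depending only on $n$ and $\gamma$, such that for all $\kappa\ge\kappa_0$ and $0<\epsilon\le1/2$,*
$$\max\Big\{\frac{(n-1)\log\kappa}{2\ell},\ \frac{n\log(1/\epsilon)}{11+12\ell}\Big\}-C\ \le\ N(\kappa,\epsilon)\ \le\ \frac{(n-1)\log\kappa}{2\ell}+\frac{n\log(1/\epsilon)}{1+2\ell}+C.$$
*Apart from $C$, the two sides differ by a factor of at most 12. Moreover,*
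$$e^{-(11+12\ell)/n}\ \le\ \sup_A\ \limsup_{k\to\infty}\Big(\sup_{x_0\ne0}\frac{f(x_k)}{f(x_0)}\Big)^{1/k}\ \le\ e^{-\max\{4\ell,\,1+2\ell\}/n}.$$

**Proof** The upper bounds follow from Theorem 2.2 and the inequality $z/(1-e^{-z})\ge\max\{z,1+z/2\}$, applied with $z=4\ell$.

For the lower bounds, let $\kappa_0=\max\{\kappa(\bar A),M^{n-1}\alpha^2\}$. In Proposition 3.3(a), take the largest $L$ with $M^{n-1}\alpha^{2L}\le\kappa$. Then $N>(n-1)L$, which gives the first term of the maximum. Next,
$$r^6\ge(\beta^2/6)^6\ge e^{-(11+12\ell)}.$$
By Proposition 3.3(b), $N>nL$ whenever $ce^{-(11+12\ell)L}>\epsilon$, which gives the second term. Letting $L\to\infty$ with $A=\bar A$ gives the lower bound on the rate. The factor 12 follows from $11+12\ell\le11(1+2\ell)$. □

## 4 Concluding Remarks

The route to linear convergence proposed in [BLO08, Conjectures 2.2 and 2.3] was to bound $\kappa(A_k)$. Our proofs avoid this, and for $n\ge3$ no such bound holds for all starting points. Indeed, let $x_0\neq0$ lie in an invariant plane of $A$ without being an eigenvector. The run is infinite by Proposition 2.1. The eigenvalues of $G_k$ outside the plane never change, while $\det G_k\to\infty$, so $\kappa(A_k)\to\infty$.

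Two questions remain open. The first is the exact constant in the worst-case rate: our two exponents differ by a factor of at most 11, which tends to 3 as $\gamma\to1$. The second concerns individual runs. In Proposition 3.3(b) the quadratic is fixed, but the starting point depends on the number of steps. For a single infinite run, our only lower bound is the rate $r^2\ge\beta^4/36$ of Proposition 3.1. Typical starting points might therefore show a better dependence on $n$.
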